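\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\title{A short proof of tail estimates for symmetric and totally asymmetric $\alpha$-stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bednorz, {\L}ochowski and Martynek gave two-sided bounds, with numerical constants, for the right tail of a totally asymmetric $\alpha$-stable law with $\alpha\in(1,2)$. For $\alpha$ near $2$ these bounds exhibit a passage from Gaussian to Pareto decay. We give a short proof of their theorem, on the same ranges and with the same or better constants. Both upper bounds come from one exponential Chebyshev inequality, applied after cutting the jumps at a level proportional to the deviation. The same tools recover their estimates for the left tail, for symmetric laws and for $\alpha\in(0,1)$. As in their work, $\alpha=1$ is excluded.
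\end{abstract}

\section{Introduction}

A law on the real line is stable if every positive linear combination of two independent variables with this law has again the same law, up to scale and shift. Non-Gaussian stable laws have an index $\alpha\in(0,2)$, and on each half-line their L\'evy density is a multiple of $|x|^{-\alpha-1}$; see \cite{ST}. We assume throughout that $\alpha\ne1$ and write
\[
\delta=2-\alpha,\qquad \nu(dx)=x^{-\alpha-1}dx\quad\text{on }(0,\infty).
\]
By $X$ we denote the totally asymmetric variable with
\[
\ln\E e^{itX}=
\begin{cases}
\int_0^\infty(e^{itx}-1)\,\nu(dx)&\text{if }\alpha\in(0,1),\\[2pt]
\int_0^\infty(e^{itx}-1-itx)\,\nu(dx)&\text{if }\alpha\in(1,2).
\end{cases}
\]
We also put
\[
Z=X+\frac1{\alpha-1},\qquad \tilde X=Z-Z',
\]
where $Z'$ is an independent copy of $Z$. Thus $\tilde X$ is the symmetric stable variable with L\'evy density $|x|^{-\alpha-1}$.

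For fixed $\alpha$ the right tails of these variables are asymptotic to $1/(\alpha y^\alpha)$ \cite[Property 1.2.15]{ST}, but the convergence is not uniform in $\alpha$. Density and tail estimates for a large class of isotropic laws can be found in \cite{BGR}. The behaviour of stable densities as $\alpha\to2$ is studied by Matsui \cite{Mat}, who builds on work of Nagaev and Shkol'nik, and by Liu, Ren and Wu \cite{LRW}.

Two-sided tail bounds with numerical constants were obtained by Bednorz, {\L}ochowski and Martynek \cite{BLM}. Their main result, \cite[Theorem 12]{BLM}, is Theorem \ref{main} below. Up to constant factors, including factors in the argument $y$, it compares $\P(Z\ge y)$ with $y^{-\alpha}+e^{-\delta y^2}$ when $\alpha\in(7/4,2)$ and $2/\sqrt\delta\le y\le1/\delta$, and with $y^{-\alpha}$ when $\alpha\in(1,2)$ and $y\ge1/\delta$. The proof in \cite{BLM} divides the jumps at the fixed level $1$ and estimates the two parts separately. The large jumps require a series over their number. The small ones require exponential bounds for both tails and, for $y\ge1/\delta$, a fourth moment computation.

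In the upper bounds we divide the jumps at the level $y$. The large jumps then cost only the probability that one of them occurs. A single estimate of the Laplace transform (Lemma \ref{laplace}) serves for both upper bounds and for the Gaussian lower bound, while the Pareto lower bound needs only the variance. The series, the exponential bound for the left tail and the fourth moment all disappear. The complete proof consists of Section \ref{methods}, Lemmas \ref{upper} and \ref{lower}, and the proof of Theorem \ref{main}. The other four theorems of \cite{BLM} follow quickly from the same tools. We include them, but they are not used for the main one.

The ingredients are classical. Truncating at a level proportional to the deviation, and then separating the quadratic term of the cumulant function, is the method of Fuk and Nagaev \cite{FN}. Truncation of the L\'evy measure at a variable level was applied to concentration of stable vectors by Houdr\'e and Marchal \cite{HM} and by Breton and Houdr\'e \cite{BH}. For the lower bounds we keep two ideas from \cite{BLM}: forcing one large jump, and applying the Paley--Zygmund inequality to an exponential.

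\section{Methods}\label{methods}

In both ranges of $\alpha$ we have
\[
\ln\E e^{itZ}=\int_0^1(e^{itx}-1-itx)\,\nu(dx)+\int_1^\infty(e^{itx}-1)\,\nu(dx).
\]
We may therefore assume that $Z=Z_1+\sum_{x\in\Pi}x$, where $Z_1$ corresponds to the first integral and $\Pi$ is an independent Poisson point process on $(1,\infty)$ with intensity $\nu$. For $r\ge1$ let
\[
Z_r=Z_1+\sum_{x\in\Pi,\ x\le r}x,\qquad m_r=\int_1^r x^{-\alpha}dx,
\]
so that $Z_1\le Z_r\le Z$. An infinitely divisible law whose L\'evy measure has bounded support has all exponential moments, and they are given by the L\'evy--Khintchine formula \cite[Theorem 25.17]{Sato}. Hence
\begin{equation}\label{LK}
\ln\E e^{tZ_r}=tm_r+\int_0^r(e^{tx}-1-tx)\,\nu(dx),\qquad t\in\mathbb R.
\end{equation}
In particular $Z_r$ has mean $m_r$ and variance $r^\delta/\delta$.

The number of points of $\Pi$ above $r$ is Poisson with mean $1/(\alpha r^\alpha)$. As $\frac u{1+u}\le1-e^{-u}\le u$ for $u\ge0$, such a point exists with probability between $1/(1+\alpha r^\alpha)$ and $1/(\alpha r^\alpha)$. If there is none, then $Z=Z_r$, so
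\begin{equation}\label{cut}
\P(Z\ge z)\le\frac1{\alpha r^\alpha}+\P(Z_r\ge z),\qquad z\in\mathbb R.
\end{equation}
If there is one, then $Z\ge Z_1+r$. Cantelli's one-sided Chebyshev inequality gives $\P(Z_1\ge-a)\ge a^2/(a^2+1/\delta)$, so by independence
\begin{equation}\label{jump}
\P(Z\ge r-a)\ge\frac{a^2}{a^2+1/\delta}\cdot\frac1{1+\alpha r^\alpha},\qquad a>0.
\end{equation}

The first lemma compares the Laplace transform of $Z_r$ with a Gaussian one.

\begin{lem}\label{laplace}
For $r\ge1$ and $s\ge0$,
\[
0\le\ln\E e^{sZ_r/r}-\frac{sm_r}r-\frac{s^2}{2\delta r^\alpha}\le\frac{e^s}{2r^\alpha}.
\]
\end{lem}
\begin{proof}
Expanding the exponential in \eqref{LK}, we see that the middle expression equals $r^{-\alpha}\sum_{k\ge3}\frac{s^k}{k!(k-\alpha)}\ge0$. Now $k-\alpha>k-2$, and comparison of coefficients gives
\[
\frac{e^s}2-\sum_{k\ge3}\frac{s^k}{k!(k-2)}\ge\frac{s^2}4-\frac{s^3}{12}+\frac{s^5}{720}\ge0.
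\]
The last step is the AM--GM inequality for $s^2/8$, $s^2/8$ and $s^5/720$, since $8\cdot8\cdot720<36^3$.
\end{proof}

The second lemma is the Paley--Zygmund inequality for $e^{tW}$.

\begin{lem}\label{PZ}
Let $W$ be a random variable such that $L(t)=\ln\E e^{tW}$ is finite for all $t>0$. If $t,\gamma>0$ and $L(t)\ge ta+\gamma$, then
\[
\P(W\ge a)\ge(1-e^{-\gamma})^2e^{2L(t)-L(2t)}.
\]
\end{lem}
\begin{proof}
By the Cauchy--Schwarz inequality $e^{L(t)}\le e^{ta}+e^{L(2t)/2}\,\P(W\ge a)^{1/2}$, and by assumption $e^{ta}\le e^{-\gamma}e^{L(t)}$.
\end{proof}

In the symmetric case we use $\tilde X_r=Z_r-Z_r'$, which is centred and has variance $2r^\delta/\delta$. If $\Pi$ has no point above $r$, then $\tilde X\le\tilde X_r$. Thus \eqref{cut} also holds with $\tilde X,\tilde X_r$ in place of $Z,Z_r$.

\section{Results for $\alpha\in(0,1)$}

In this range the mean and the variance suffice.

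\subsection{Totally asymmetric case}

\begin{theorem}[{\cite[Theorem 6]{BLM}}]
For $\alpha,\theta\in(0,1)$ and $y\ge1$,
\[
\P\Big(X\ge\frac1{1-\alpha}+3y\Big)\le\frac2{\alpha y^\alpha},\qquad
\P\Big(X\ge\frac\theta{1-\alpha}+y\Big)\ge\frac23\cdot\frac{(1-\theta)^2}{1+\alpha y^\alpha}.
\]
\end{theorem}
\begin{proof}
As $m_y\le y$ and $\delta>1$, Chebyshev's inequality gives $\P(Z_y\ge3y)\le y^{-\alpha}$, and the first bound follows from \eqref{cut}. For the second use \eqref{jump} with $r=y$ and $a=(1-\theta)/(1-\alpha)$, and note that $(1-\theta)^2+(1-\alpha)^2/\delta\le3/2$.
\end{proof}

\subsection{Symmetric case}

\begin{theorem}[{\cite[Theorem 7]{BLM}}]
Let $y>0$. If $\alpha\in(0,1)$, then $\P(\tilde X\ge y)\le4/(\alpha y^\alpha)$. If $\alpha\in(0,1)\cup(1,2)$, then
\begin{equation}\label{symjump}
\P(\tilde X\ge y)\ge\frac1{2(2+\alpha y^\alpha)}.
\end{equation}
\end{theorem}
\begin{proof}
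The upper bound is trivial for $y<1$. For $y\ge1$ it follows from \eqref{cut}, since $\P(\tilde X_y\ge y)\le2y^{-\alpha}$ by Chebyshev's inequality.

For the lower bound, split the L\'evy measure at $|x|=y$ to write $\tilde X\overset{d}{=}V+\sum_{i=1}^N\xi_i$. Here $V,N,\xi_1,\xi_2,\dots$ are independent, $V$ and the $\xi_i$ are symmetric, $|\xi_i|>y$, and $N$ is Poisson with mean $2/(\alpha y^\alpha)$. Given $N=n\ge1$, with probability at least $1/4$ we have $\xi_1>y$ while the other terms have a non-negative sum. Finally, $\P(N\ge1)\ge2/(2+\alpha y^\alpha)$.
\end{proof}

\section{Results for $\alpha\in(1,2)$}

We assume $\alpha\in(1,2)$ throughout this section.

\subsection{Totally asymmetric case}

Both upper bounds for the right tail will be read off from one inequality.

\begin{lem}\label{upper}
For $y\ge1$ and $s\ge0$,
\begin{equation}\label{FN}
\P(Z\ge2y)\le\frac1{\alpha y^\alpha}+\exp\left(-s\Big(2-\frac{m_y}y-\frac s{2\delta y^\alpha}\Big)+\frac{e^s}{2y^\alpha}\right).
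\end{equation}
\end{lem}
\begin{proof}
Use \eqref{cut} with $r=y$, the bound $\P(Z_y\ge2y)\le e^{-2s}\,\E e^{sZ_y/y}$ and Lemma \ref{laplace}.
\end{proof}

\begin{lem}\label{lower}
We have
\begin{align}
\P(Z\ge y)&\ge\frac1{18y^\alpha}&&\text{for }y\ge1/\sqrt\delta,\label{pareto}\\
\P(Z\ge y/4)&\ge\frac1{101}e^{-\delta y^2}&&\text{for }2/\sqrt\delta\le y\le1/\delta.\label{gauss}
\end{align}
\end{lem}
\begin{proof}
For \eqref{pareto} take $r=2y$ and $a=y$ in \eqref{jump}. The first factor is at least $1/2$, and $1+\alpha(2y)^\alpha\le9y^\alpha$.

For \eqref{gauss} let $L(t)=\ln\E e^{tZ_1}$ and $t=\delta y\le1$. Since $\delta y^2\ge4$, Lemma \ref{laplace} with $r=1$ gives
\[
L(t)\ge\delta y^2/2\ge ty/4+1,\qquad L(2t)\le2\delta y^2+e^2/2.
\]
By Lemma \ref{PZ}, $\P(Z_1\ge y/4)\ge(1-1/e)^2e^{-e^2/2}e^{-\delta y^2}$. The constant exceeds $1/101$, and $Z\ge Z_1$.
\end{proof}

We can now prove the main theorem. Recall that $Z=X+\frac1{\alpha-1}$ and $\delta=2-\alpha$.

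\begin{theorem}[{\cite[Theorem 12]{BLM}}]\label{main}
If $\alpha\in(7/4,2)$ and $2/\sqrt\delta\le y\le1/\delta$, then
\begin{align}
\P(Z\ge2y)&\le\frac2e\,\frac1{y^\alpha}+e^{1/4}e^{-\delta y^2/2},\label{A}\\
\P(Z\ge y/4)&\ge\frac1{400\sqrt e}\Big(\frac{30}{y^\alpha}+e^{-\delta y^2}\Big).\label{B}
\end{align}
If $\alpha\in(1,2)$ and $y\ge1/\delta$, then
\begin{equation}\label{C}
\P(Z\ge2y)\le\frac3{y^\alpha},\qquad \P(Z\ge y)\ge\frac1{18y^\alpha}.
\end{equation}
\end{theorem}

\begin{rem}
In \cite{BLM} the constants in \eqref{C} are $8$ and $16\cdot10^{-3}$. Inequality \eqref{A} is stated there as above, although the bound $2y^{-\alpha}$ for the large jumps in \cite[Lemma 8]{BLM} yields it only with $2$ in place of $2/e$. The proof below gives $2/e$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound in \eqref{C} is contained in \eqref{pareto}. To get \eqref{B}, add \eqref{pareto} and \eqref{gauss} with weights $5/6$ and $1/6$. The resulting constants are $30/648$ and $1/606$, and $400\sqrt e>648$.

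Next let $y\ge1/\delta$. Then $\delta^2y^\alpha\ge\delta^\delta\ge e^{-1/e}>4/e^2$, so the inequality $\ln x\le x/e$ gives
\begin{equation}\label{log}
\ln(y^\alpha)\le\frac2e\,y^{\alpha/2}\le\delta y^\alpha.
\end{equation}
Also $m_y\le\ln y\le y/2$. With $s=\ln(y^\alpha)$ the last term of \eqref{FN} is therefore at most $e^{-s+1/2}=\sqrt e\,y^{-\alpha}$. As $1+\sqrt e<3$, this proves \eqref{C}.

In the range of \eqref{A} we have $4\le\delta y^2\le y$. Hence
\[
y^\delta\le y^{1/y}\le\sqrt2,\qquad m_y\le\int_1^yx^{-3/2}dx=2-\frac2{\sqrt y}\le\frac{\sqrt y}2.
\]
Take $s=\min\{\delta y^2/2,\ \ln(2y^\alpha)\}$. Then $s/(2\delta y^\alpha)\le y^\delta/4$, and \eqref{FN} becomes
\[
\P(Z\ge2y)\le\frac1{\alpha y^\alpha}+e^{1-\kappa s}e^{-s},\qquad\text{where }\kappa=1-\frac{\sqrt2}4-\frac1{2\sqrt y}>\frac38.
\]
If $s=\delta y^2/2$, then $s\ge2$, so $1-\kappa s\le1/4$ and \eqref{A} follows. Otherwise
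\[
y/2\ge s=\ln(2y^\alpha)\ge\ln2+\tfrac74\ln y.
\]
The concave function on the right exceeds $y/2$ at $y=4$ and at $y=9$, hence on $[4,9]$. So $y>9$, which gives $s>9/2$, $\kappa>4/9$ and $\alpha\ge2-1/y>17/9$. Consequently
\[
\P(Z\ge2y)\le\Big(\frac9{17}+\frac1{2e}\Big)\frac1{y^\alpha}<\frac2e\,\frac1{y^\alpha}.\qedhere
\]
\end{proof}

We turn to the left tail. To state the bounds compactly, put
\[
b=\frac1{\alpha-1},\qquad p=\frac\alpha{\alpha-1},\qquad D=\frac1\delta+b,\qquad Q=\frac{(y+b)^p}{D^{\,b}}.
\]

\begin{theorem}[{\cite[Theorem 15]{BLM}}]
Let $\alpha\in(1,2)$. If $2/\sqrt\delta\le y\le2/\delta$, then
\[
\P(Z\le-y)\le e^{4/3}e^{-\delta y^2/2},\qquad\P(Z\le-y/24)\ge10^{-3}e^{-\delta y^2}.
\]
If $y\ge2/\delta$, then
\[
\P(Z\le-y)\le e^{-2^{-p}Q},\qquad
\P\Big(Z\le-\Big(\frac1e-\frac14\Big)y\Big)\ge e^{-1-(4-2/e)^{p/2}Q}.
\]
\end{theorem}
\begin{proof}
Let $\phi(z)=e^{-z}-1+z$ and $K(t)=\ln\E e^{-tZ_1}=\int_0^1\phi(tx)\,\nu(dx)$. For $z>0$ the ratio $\phi(z)/z$ increases, while $\phi(z)/z^2=\int_0^1(1-v)e^{-zv}dv$ decreases from $1/2$. Thus $2K(t)\le K(2t)\le4K(t)$. We claim that for $a,t>0$,
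\begin{equation}\label{left}
K(t)\ge ta+1\quad\Longrightarrow\quad\P(Z\le-a)\ge e^{-4-2ta}.
\end{equation}
Indeed, after decreasing $t$ we may assume that $K(t)=ta+1$. Lemma \ref{PZ} then gives $\P(Z_1\le-a)\ge(1-1/e)^2e^{-2K(t)}\ge e^{-3-2ta}$. Independently, $\Pi$ is empty with probability $e^{-1/\alpha}\ge e^{-1}$.

Consider the first range. The upper bound follows from $Z\ge Z_1$, $K(t)\le t^2/(2\delta)$ and the exponential Chebyshev inequality. For the lower bound take $a=y/24$ and $t=2\delta y\le4$. Then
\[
K(t)\ge\frac{\phi(4)}{16}\,\frac{t^2}\delta\ge\frac34\,\delta y^2\ge ta+1,
\]
and \eqref{left} gives $\P(Z\le-a)\ge e^{-4-\delta y^2/6}$, which suffices.

In the second range define $\tau\ge1$ by $D\tau^{\alpha-1}=y+b$, so that $Q=\tau(y+b)=D\tau^\alpha\ge D\ge4$. Integration by parts gives
\[
\int_0^\infty\phi\,d\nu=\frac1\alpha\int_0^\infty(1-e^{-x})x^{-\alpha}dx\le\frac1\alpha\int_0^\infty\min\{x,1\}\,x^{-\alpha}dx=\frac D\alpha.
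\]
Letting $r\to\infty$ in \eqref{LK} we get $\ln\E e^{-\tau Z}\le-b\tau+Q/\alpha$. Hence $\P(Z\le-y)\le e^{-Q/p}\le e^{-2^{-p}Q}$.

For the lower bound we use, as in \cite{BLM}, that $\phi(z)\ge\min\{z,z^2\}/e$; this follows from $\phi(1)=1/e$ and the two monotonicity properties. It gives $K(\tau)\ge(D\tau^\alpha-b\tau)/e=\tau y/e$. With $a=(1/e-1/4)y\le y/8$ we obtain $K(2\tau)\ge2\tau a+\tau y/2\ge2\tau a+1$. By \eqref{left},
\[
\P(Z\le-a)\ge e^{-4-Q/2}\ge e^{-1-2Q},
\]
and $(4-2/e)^{p/2}>2$ because $p>2$.
\end{proof}

\subsection{Symmetric case}

\begin{theorem}[{\cite[Theorem 19]{BLM}}]
Let $\alpha\in(1,2)$. If $2/\sqrt\delta\le y\le2/\delta$, then
\[
\P(\tilde X\ge2y)\le\frac{10}{3y^\alpha}+e^{2/45}e^{-\delta y^2/4},\qquad
\P\Big(\tilde X\ge\frac{\sqrt2}4y\Big)\ge\frac1{4ey^\alpha}+\frac{e^{-\delta y^2}}{548}.
\]
If $y\ge2/\delta$, then $\P(\tilde X\ge2y)\le16/(3y^\alpha)$ and \eqref{symjump} holds.
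\end{theorem}
\begin{proof}
In the expansion of $\ln\E e^{s\tilde X_r/r}$ the odd terms cancel and the even ones double. Since $2/(k-\alpha)\le1$ for $k\ge4$ and $\cosh s-1\le e^s/2$ for $s\ge0$, we have
\begin{equation}\label{symlap}
0\le\ln\E e^{s\tilde X_r/r}-\frac{s^2}{\delta r^\alpha}\le\frac{e^s}{2r^\alpha}.
\end{equation}
The argument of Lemma \ref{upper} with $s=\min\{\delta y^\alpha,\ln(y^\alpha)\}$ now yields
\[
\P(\tilde X\ge2y)\le y^{-\alpha}+\sqrt e\,\max\{y^{-\alpha},e^{-\delta y^\alpha}\},\qquad y\ge1.
\]
For $y\ge2/\delta$ the right-hand side is at most $3y^{-\alpha}$, by \eqref{log}. In the first range $y^\delta\le y^{2/y}\le e^{2/e}<8/3$, so $\delta y^\alpha\ge3\delta y^2/8\ge\delta y^2/4+1/2$, and the right-hand side is at most $3y^{-\alpha}+e^{-\delta y^2/4}$. This proves both upper bounds.

For the lower bound in the first range let $a=\sqrt2\,y/4$, $t=\delta y/2\le1$ and $L(t)=\ln\E e^{t\tilde X_1}$. By \eqref{symlap} and $\delta y^2\ge4$, we have $L(t)\ge\delta y^2/4\ge ta+1/4$ and $L(2t)\le\delta y^2+e^2/2$. The variable $\tilde X-\tilde X_1$ is symmetric and independent of $\tilde X_1$, so Lemma \ref{PZ} gives
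\[
\P(\tilde X\ge a)\ge\frac12\,\P(\tilde X_1\ge a)\ge\frac12(1-e^{-1/4})^2e^{2-e^2/2}e^{-\delta y^2}\ge\frac{e^{-\delta y^2}}{274}.
\]
Since $y^\alpha\ge2$ and $\alpha a^\alpha\le y^\alpha$, \eqref{symjump} also gives $\P(\tilde X\ge a)\ge1/(4y^\alpha)$. Averaging these two bounds completes the proof.
\end{proof}

\end{document}
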